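# Hidden Inconsistency in Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential updating with confidence numbers on a graph leads to an equilibrium. This equilibrium can be a Markov network on the graph even though the numbers are inconsistent. We ask on which graphs every Markov network hides an inconsistency in this way.

We give the complete answer for connected graphs without triangles, with the same finite number of states at each vertex. The graphs in question are the paths, the cycles and, for two states only, the complete bipartite graphs $K_{2,3}$ and $K_{3,3}$. On every other such graph, almost every Markov network is the equilibrium of its own local characteristics and of no other confidence numbers. For such a network with two states, every nearest-neighbor single-spin-flip dynamics that preserves it satisfies detailed balance.

KEYWORDS: Markov networks, confidence numbers, local characteristics, detailed balance, irreversible dynamics, triangle-free graphs.

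## 0 INTRODUCTION

Probabilistic expert systems are often specified one vertex at a time, by conditional probabilities that need not fit together [6, 7]. Von Hasseln and Martignon [6] test such confidence numbers by updating with them and inspecting the equilibrium. They observe that the test has three outcomes. The numbers may be consistent, or the equilibrium may violate the edge structure. In between, the equilibrium may be a Markov network whose local characteristics differ from the given numbers. In this middle case their procedure stops and accepts the network.

In this paper we ask how the middle case depends on the graph. It is easily produced with a uniform equilibrium, as in the example of Lowd [10]. The problem is whether it persists when the interactions are in general position.

The closest earlier results come from statistical mechanics. Künsch [9] found irreversible dynamics preserving the Ising measure in one and two dimensions. Godrèche and Bray [4] and Godrèche [3] determined the translation-invariant nearest-neighbor rates that preserve the homogeneous ferromagnet. Irreversible rates exist on the chain and on the square and triangular lattices, but not on the cubic lattice. We treat all triangle-free graphs and any number of states, and assume no symmetry.

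Section 1 measures the hidden inconsistencies of a network by a number, its defect. Section 2 computes the defect of almost every network on every connected triangle-free graph. The proof passes to a limit of low activity and then removes one vertex at a time. Section 3 replaces "almost every" by explicit hypotheses for graphs of girth at least five and for the Ising model on the square lattice. Section 4 gives an example.

## 1 Equilibria that are Markov networks

Let $G$ be a connected graph on $\Lambda=\{1,\dots,N\}$, $N\ge2$. We write $N_i$ for the set of neighbors of $i$, and $\bar N_i=N_i\cup\{i\}$. Each vertex takes one of the states $0,1,\dots,r$, where $r\ge1$, and $\Omega$ is the set of configurations.

The **local characteristics** of a strictly positive distribution $\mu$ on $\Omega$ are the functions $\mu_i(\omega)=Pr(\omega_i\mid\omega_j,\ j\ne i)$. We call $\mu$ a **Markov network** on $G$ if each $\mu_i$ depends only on the states in $\bar N_i$.

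A set of **confidence numbers** consists of strictly positive functions $\kappa_i$ of the states in $\bar N_i$ with $\sum_{\omega_i}\kappa_i(\omega)=1$. It is **consistent** if the $\kappa_i$ are the local characteristics of a Markov network.

### 1.1 The defect

Fix a strictly positive selection probability $p$ on $\Lambda$. The updating matrix $\mathcal S$ chooses $i$ with probability $p(i)$ and redraws its state according to $\kappa_i$. It is irreducible, so it has a unique invariant distribution, the **equilibrium**. For every strictly positive $\mu$,

$$(\mu\mathcal S)(\omega)=\mu(\omega)\sum_i p(i)\,\frac{\kappa_i(\omega)}{\mu_i(\omega)}.\tag{1}$$

**Definition 1** *Let $\mu$ be a Markov network. Let $W_i$ be the space of functions $f$ of the states in $\bar N_i$ with $\sum_{\omega_i}\mu_i(\omega)f(\omega)=0$. The* **defect** *$d(\mu)$ is the dimension of*

$$D(\mu)=\Big\{(f_1,\dots,f_N):\ f_i\in W_i,\ \sum_i f_i=0\Big\}.$$

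**Proposition 1** *The sets of confidence numbers whose equilibrium is the Markov network $\mu$ form a convex set of dimension $d(\mu)$. Exactly one of them is consistent.*

PROOF: Put $f_i=p(i)(\kappa_i/\mu_i-1)$. Then $\kappa_i$ is normalized iff $f_i\in W_i$, and strictly positive iff $f_i>-p(i)$. By (1), $\mu$ is invariant iff $\sum f_i=0$. So the confidence numbers in question correspond to a convex neighborhood of $0$ in $D(\mu)$. If they are the local characteristics of $\nu$, then $\nu$ is invariant by (1). Hence $\nu=\mu$ and all $f_i$ vanish. $\square$

The defect does not depend on $p$, and it also governs other kinds of updating. Suppose that the transition matrix $\mathcal T_i$ changes only the state of $i$, with probabilities depending only on the states in $\bar N_i$. Then $\mu\mathcal T_i/\mu-1\in W_i$. So if $d(\mu)=0$ and $\sum p(i)\mathcal T_i$ preserves $\mu$, each $\mathcal T_i$ preserves $\mu$. For two states this is detailed balance. The same applies to rates in continuous time.

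### 1.2 Graphs without triangles

From now on $G$ has no triangle.

A **letter** at the vertex $i$ is a pair $\alpha=(i,s)$ with $1\le s\le r$, and $x_\alpha$ is the indicator of $\omega_i=s$. Two letters are adjacent if their vertices are. A **word** $B$ is a set of letters at distinct vertices. The products $x^B=\prod_{\beta\in B}x_\beta$ form a basis of the functions on $\Omega$. A function depends only on the states in $U$ iff only words on $U$ occur in its expansion.

By the theorem of Hammersley and Clifford [5], the Markov networks are the strictly positive distributions that factor over the cliques. Here they are

$$\mu(\omega)\ \propto\ \prod_\alpha z_\alpha^{x_\alpha}\prod_{\{\alpha,\beta\}}(1+y_{\alpha\beta})^{x_\alpha x_\beta},\tag{2}$$

where $z_\alpha>0$, $y_{\alpha\beta}=y_{\beta\alpha}>-1$, and $y_{\alpha\beta}=0$ unless $\alpha,\beta$ are adjacent.

The parameters on an edge $ij$ form an $r\times r$ matrix $Y_{ij}$. The factor which this edge contributes to (2) is an $(r+1)\times(r+1)$ matrix $T_{ij}(\omega_i,\omega_j)$. Subtracting its row $0$ from the other rows shows that $\det T_{ij}=\det Y_{ij}$.

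Put $y_{\alpha B}=\prod_{\beta\in B}y_{\alpha\beta}$. For a letter $\alpha$ at $i$, the probability of $x_\alpha=1$ given the other vertices is

$$m_\alpha=\frac{z_\alpha R_\alpha}{1+\sum_{\alpha'\text{ at }i}z_{\alpha'}R_{\alpha'}},\qquad R_\alpha=\prod_{j\in N_i}\Big(1+\sum_{\beta\text{ at }j}y_{\alpha\beta}x_\beta\Big)=\sum_B y_{\alpha B}\,x^B.\tag{3}$$

The elements of $W_i$ are the functions $\sum_{\alpha\text{ at }i}b_\alpha(m_\alpha-x_\alpha)$, with uniquely determined functions $b_\alpha$ of the states in $N_i$.

**Lemma 1** *A family $(f_i)$ with $f_i\in W_i$ lies in $D(\mu)$ iff the following two conditions hold.*

1. *$b_\alpha=u_\alpha+\sum_\beta c_{\alpha\beta}x_\beta$, where the $u_\alpha$ are constants and $c$ is an antisymmetric array supported on adjacent letters.*
2. *Every nonempty word has coefficient zero in*
$$F=\sum_\alpha b_\alpha m_\alpha-\sum_\alpha u_\alpha x_\alpha.$$

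PROOF: Suppose $\sum f_i=0$. Let $\alpha$ be at $i$, and let $B$ be a word on $N_i$ with at least two letters. If $x_\alpha x^B$ occurred in some $f_k$ with $k\neq i$, then $k$ would be adjacent to $i$ and to a neighbor of $i$, giving a triangle. So it can occur only in $f_i$, and $x^B$ has coefficient zero in $b_\alpha$. Thus $b_\alpha$ is affine.

For adjacent letters $\alpha,\beta$ at $i,j$, the product $x_\alpha x_\beta$ can occur only in $f_i$ and $f_j$. Its coefficient is $-c_{\alpha\beta}-c_{\beta\alpha}$. This proves Condition 1.

Under Condition 1 we have $\sum f_i=F$. This function has mean zero under $\mu$, so it vanishes as soon as it is constant. $\square$

By **almost all** values of a set of parameters we mean all values outside the zero set of some nonzero polynomial. If a matrix depends rationally on parameters, its nullity takes its minimum for almost all values, as one sees from a maximal nonvanishing minor. Any single value at which the matrix is defined therefore gives an upper bound for almost all.

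**Definition 2** *The defect $d(G)$ of the graph is the minimum of $d(\mu)$ over the Markov networks on $G$.*

Thus $d(\mu)\ge d(G)$ for every network, with equality for almost every network.

## 2 THE GRAPHS THAT HIDE INCONSISTENCY

By Proposition 1 there are two kinds of graphs. If $d(G)>0$, every Markov network is the equilibrium of inconsistent confidence numbers. If $d(G)=0$, almost none is. Our main result decides between them.

**Theorem 1** *Let $G$ be a connected triangle-free graph with at least two vertices, each of which has $r+1\ge2$ states. Then*

$$d(G)=\begin{cases}r^2&\text{if $G$ is a path,}\\ 2r^2&\text{if $G$ is the cycle of length four,}\\ r&\text{if $G$ is a cycle of length at least five,}\\ 1&\text{if $r=1$ and $G$ is $K_{2,3}$ or $K_{3,3}$,}\\ 0&\text{in all other cases.}\end{cases}$$

We call the graphs in the first four lines **exceptional**.

### 2.1 Lower bounds

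The system in Lemma 1 has $rN+r^2E$ unknowns, where $E$ is the number of edges. The single letters give $rN$ equations. A longer word can occur in $F$ only if its vertices have a common neighbor. Hence

$$d(\mu)\ \ge\ r^2E-\sum_U r^{|U|},\tag{4}$$

where $U$ runs over the sets of at least two vertices with a common neighbor. The right side is $r^2$ for a path, $2r^2$ for the four-cycle, $2r^2-r^3$ for $K_{2,3}$, and $3r^2-2r^3$ for $K_{3,3}$.

For longer cycles (4) gives nothing, and we use transfer matrices. Absorb the $z_\alpha$ into the edge factors and write $\mu\propto\prod_kT_k(\omega_k,\omega_{k+1})$, with indices modulo $N$. For almost every network the $T_k$ are invertible. Let $X_1$ commute with $T_1\cdots T_N$ and put $X_{k+1}=T_k^{-1}X_kT_k$, so that $X_{N+1}=X_1$. Define

$$g_k=\frac{(X_kT_k)(\omega_k,\omega_{k+1})}{T_k(\omega_k,\omega_{k+1})},\qquad f_k=g_k-g_{k-1}.$$

The $f_k$ sum to zero, and $f_k\in W_k$ because $T_{k-1}X_kT_k=X_{k-1}T_{k-1}T_k$.

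If all $f_k$ vanish, the $g_k$ coincide. They have no common variable, so they are constant and $X_1$ is scalar. The matrices commuting with a given $(r+1)\times(r+1)$ matrix form a space of dimension at least $r+1$. Therefore $d(G)\ge r$.

This proves all lower bounds in Theorem 1.

### 2.2 The limit of low activity

Let $a$ be an antisymmetric array supported on adjacent letters, and put

$$\dot y_{\alpha B}=\sum_{\beta\in B}a_{\alpha\beta}\,y_{\alpha,B\setminus\{\beta\}}.$$

Given real numbers $q_\alpha$, we consider the following linear system for $a$:

$$\sum_\alpha q_\alpha\,\dot y_{\alpha B}=0\qquad\text{for all words $B$ with $|B|\ge2$.}\tag{5}$$

Its coefficients are polynomials, so $q$ and the edge parameters $y$ may take any real values. Let $\ell(G)$ be the least dimension of its solution space.

**Lemma 2** *$d(G)\le\ell(G)$.*

PROOF: Choose $q_\alpha>0$ and $y_{\alpha\beta}>-1$ for which (5) has nullity $\ell(G)$. Put $z_\alpha=\varepsilon q_\alpha$. By (3), $m_\alpha/\varepsilon\to q_\alpha R_\alpha$ as $\varepsilon\to0$.

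In the system of Lemma 1, divide the equations for words of length at least two by $\varepsilon$, and let $\varepsilon\to0$. The equations for single letters become $u=0$. Since

$$x_\beta R_\alpha=(1+y_{\alpha\beta})\sum_{B\ni\beta}y_{\alpha,B\setminus\{\beta\}}\,x^B,$$

the remaining equations then become (5) with $a_{\alpha\beta}=(1+y_{\alpha\beta})c_{\alpha\beta}$. So the limiting system has nullity $\ell(G)$. The nullity for small $\varepsilon>0$ is no larger. $\square$

### 2.3 Removing a vertex

The next step is modeled on Henneberg's vertex-by-vertex construction of rigid frameworks.

**Definition 3** *A vertex $v$ is* **removable** *if $G-v$ is connected and there are pairwise distinct nonempty sets $U_k\subset N_k\setminus\{v\}$, one for each $k\in N_v$.*

**Lemma 3** *Every connected triangle-free graph with at least three vertices, other than the four-cycle, has a removable vertex.*

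PROOF: A vertex of degree one is removable, so assume there is none. If $G$ has no cut vertex, let $K=G$. Otherwise let $K$ be an end block and $o$ its cut vertex. In both cases $K$ is 2-connected. Each vertex of $K$ other than $o$ has all its neighbors in $K$, and deleting it leaves $G$ connected.

Among these vertices choose $v$ of least degree $n$. If $K$ is a four-cycle, then $o$ exists and we take $v$ adjacent to it.

If $o\in N_v$, let $U_o$ consist of one neighbor of $o$ outside $K$. Every other neighbor of $v$ has at least $2^{n-1}-1$ admissible sets, all inside $K$. For $n\ge3$ this number is at least $n$, and the sets can be chosen one after another.

For $n=2$ the choice fails only if neither neighbor is $o$ and both have the same neighborhood $\{v,v'\}$. Since $v'$ does not separate $K$, the block would then be a four-cycle. But in that case we chose $v$ adjacent to $o$. $\square$

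Let $v$ be removable and $G'=G-v$. For each letter $\alpha$ at a vertex of $N_v$ we form two vectors, indexed by the nonempty words $C$ on $G'$:

$$w_\alpha=(y_{\alpha C})_C,\qquad \dot w_\alpha=(\dot y_{\alpha C})_C.$$

Let $V$ be the span of the $w_\alpha$. No two vertices of $N_v$ are adjacent, so different $w_\alpha$ depend on disjoint sets of parameters.

**Lemma 4** *Let $v$ be removable and $i\in N_v$. For almost all parameters on $G'$, the number $\ell(G)$ is at most the dimension of the space of solutions of (5) on $G'$ that satisfy*

$$\dot w_\alpha\in V\qquad\text{for every letter $\alpha$ at $i$.}\tag{6}$$

*In particular, $\ell(G)\le\ell(G')$.*

PROOF: To the letter $\alpha=(k,s)$, $k\in N_v$, assign the word $C_\alpha=U_k\times\{s\}$. These words are distinct. In the determinant of the matrix $(y_{\alpha C_{\alpha'}})$, the monomial $\prod_\alpha y_{\alpha C_\alpha}$ comes from the identity permutation alone. So for almost all parameters the $w_\alpha$ are linearly independent and all $q_\alpha$ on $G'$ are nonzero.

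Extend such parameters to $G$ as follows. Put $q_\gamma=0$ for the letters $\gamma$ at $v$, put $Y_{iv}=I$, and put $Y_{kv}=0$ for the other $k\in N_v$.

The equations (5) for words avoiding $v$ are now those of $G'$. For $\gamma=(v,s)$, the equations for the words $C\cup\{\gamma\}$ read

$$q_{(i,s)}\,\dot w_{(i,s)}+\sum_\alpha q_\alpha a_{\alpha\gamma}\,w_\alpha=0,$$

where $\alpha$ runs over the letters on $N_v$. They imply (6), and they determine the $a_{\alpha\gamma}$ from the restriction of $a$ to $G'$. $\square$

To use (6) we need one more fact. Suppose that $i$ has $n\ge2$ neighbors in $G'$ and that all edge parameters on $G'$ are nonzero. Then for each $\alpha$ at $i$,

$$\lambda w_\alpha+\dot w_\alpha=0\quad\Longrightarrow\quad\lambda=0\ \text{ and }\ a_{\alpha\beta}=0\text{ for all $\beta$ on $G'$.}\tag{7}$$

Indeed, the single letters give $a_{\alpha\beta}=-\lambda y_{\alpha\beta}$, and a two-letter word then gives $\lambda-2\lambda=0$. So as $\lambda$ and the $a_{\alpha\beta}$ vary freely, the vectors $\lambda w_\alpha+\dot w_\alpha$ fill a space $\Theta_\alpha$ of dimension $1+rn$.

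### 2.4 The induction

**Lemma 5** *For an exceptional graph, $\ell(G)$ has the value listed in Theorem 1. For almost all parameters, a solution of (5) that vanishes on all edges at one vertex is zero. On a path, or a cycle of length at least five, vanishing on one edge suffices.*

PROOF: The lower bounds follow from Section 2.1 and Lemma 2. Write $A_{jk}$ for the $r\times r$ block of $a$ on the edge $jk$, so that $A_{kj}=-A_{jk}^T$. Let $Q_k$ be the diagonal matrix of the $q_\alpha$ at $k$.

*Paths and cycles of length at least five.* Here (5) consists of the equations

$$A_{k-1,k}\,Q_k\,Y_{k,k+1}=Y_{k-1,k}\,Q_k\,A_{k,k+1},$$

one for each vertex $k$ of degree two. If all $Y$ and $Q$ are invertible, any one block determines the others. This gives the last assertion and $\ell(G)\le r^2$.

On a cycle, take all $Y$ and $Q$ equal to $I$, except that $Y_{N,1}$ is diagonal with distinct nonzero entries. Going around the cycle shows that $A_{12}$ commutes with $Y_{N,1}$. So $A_{12}$ is diagonal and $\ell(G)\le r$.

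*The four-cycle.* Take all $Y$ and $Q$ equal to $I$, except $Q_2=2I$. Suppose $A_{12}=A_{14}=0$. The words on $\{2,4\}$ give $A_{34}=A_{23}$, and those on $\{1,3\}$ give $2A_{23}+A_{43}=0$. Hence $2A_{23}=A_{23}^T$, which forces $a=0$.

So for almost all parameters, restriction to the two edges at a vertex is injective on solutions. Thus $\ell(G)=2r^2$ and this restriction is bijective.

*The graphs $K_{2,3}$ and $K_{3,3}$, with $r=1$.* A vertex of degree two in $K_{2,3}$ is removable and leaves a four-cycle. In Lemma 4, $V$ is then a plane containing $w_\alpha$, while $\Theta_\alpha$ has dimension three. Because restriction to the edges at $i$ is bijective, some solution on the four-cycle violates (6). Hence $\ell(K_{2,3})\le1$. Every vertex of $K_{3,3}$ is removable and leaves $K_{2,3}$, so $\ell(K_{3,3})\le1$.

On either graph, add to (5) the condition that $a$ vanish on a given edge. By symmetry, the least nullity of the enlarged system is the same for all edges. If it were one, then for almost all parameters the one-dimensional solution space of (5) would vanish on every edge, which is absurd. So it is zero. $\square$

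PROOF OF THEOREM 1: For exceptional graphs the theorem follows from Section 2.1 and Lemmas 2 and 5. We show by induction on $N$ that $\ell(G)=0$ for every other $G$.

Such a graph has at least four vertices and, by Lemma 3, a removable vertex $v$. If $G'=G-v$ is not exceptional, then $\ell(G)\le\ell(G')=0$. Two cases remain. All statements in them refer to almost all parameters on $G'$.

*Case 1: $G'$ is a path, or a cycle of length at least five.* Since $G$ is neither a path nor a cycle, some $i\in N_v$ has two neighbors $j,j'$ in $G'$.

Suppose first that each of $j,j'$ is adjacent to an endpoint of $G'$ lying in $N_v$. Then $G'$ is a path $1,2,3,4,5$ and $N_v=\{1,3,5\}$. The vertex $1$ is removable in $G$, with $U_2=\{3\}$ and $U_v=\{5\}$. It leaves a four-cycle with a pendant edge, which is not exceptional. So $\ell(G)=0$ by induction.

Otherwise we may assume that $j$ is adjacent to no such endpoint. Let $a$ be a solution on $G'$ satisfying (6). Fix $\alpha=(i,s)$ and write $\dot w_\alpha=\sum_{\alpha'}\lambda_{\alpha'}w_{\alpha'}$.

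Let $k\in N_v\setminus\{i\}$ have two neighbors in $G'$. It is their only common neighbor in $G'$. So on the two-letter words on these neighbors, only the $w_{\alpha'}$ with $\alpha'$ at $k$ contribute. There they are tensor products of corresponding rows of two invertible matrices, hence independent. Thus $\lambda_{\alpha'}=0$ for the letters at $k$.

Let $\mathbf y_t,\mathbf y'_t$ be the rows of $Y_{ij},Y_{ij'}$. Let $\mathbf a,\mathbf a'$ be the $s$-th rows of $A_{ij},A_{ij'}$, and put $\lambda_t=\lambda_{(i,t)}$. The single letters at $j$ and the two-letter words on $\{j,j'\}$ now give

$$\mathbf a=\sum_t\lambda_t\mathbf y_t,\qquad \mathbf a\otimes\mathbf y'_s+\mathbf y_s\otimes\mathbf a'=\sum_t\lambda_t\,\mathbf y_t\otimes\mathbf y'_t.$$

Substituting the first equation into the second, we obtain

$$\mathbf y_s\otimes\mathbf a'=\sum_{t\ne s}\lambda_t\,\mathbf y_t\otimes(\mathbf y'_t-\mathbf y'_s).$$

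The $\mathbf y_t$ are independent, so $\mathbf a'=0$. As $s$ was arbitrary, $A_{ij'}=0$. Then $a=0$ by Lemma 5, and $\ell(G)=0$ by Lemma 4.

*Case 2: $G'$ is the four-cycle $K_{2,2}$, or $r=1$ and $G'$ is $K_{2,3}$ or $K_{3,3}$.* Since $G$ has no triangle, $N_v$ lies in one side of $G'$. Let $n$ be the size of the other side. All $w_\alpha$ and $\dot w_\alpha$ lie in the coordinate space of the nonempty words on that other side, which has dimension $(r+1)^n-1$. Assume that

$$r\,(n+|N_v|)\ \le\ (r+1)^n-1.\tag{8}$$

Fix $i\in N_v$ and a letter $\alpha$ at $i$. Each of the other $r|N_v|-1$ vectors $w_{\alpha'}$ has its own parameters, and its coordinates are distinct monomials. So it is confined to no proper subspace. By (8), we can choose these vectors one after another outside the span of $\Theta_\alpha$ and their predecessors.

They are therefore independent modulo $\Theta_\alpha$ for almost all parameters. Now (6) and (7) force $a$ to vanish on all edges at $i$. Lemmas 5 and 4 give $\ell(G)=0$.

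Among the graphs of this case, (8) fails only when $r=1$, $n=2$ and $|N_v|\ge2$. Then $G$ is $K_{2,3}$, $K_{3,3}$, or $K_{3,3}$ minus an edge. The first two are exceptional.

In the third, call the sides $\{v,v',v''\}$ and $\{1,2,3\}$, with the edge $v3$ missing. The vertex $v''$ is removable, with $U_1=\{v\}$, $U_2=\{v,v'\}$ and $U_3=\{v'\}$. It leaves a four-cycle with a pendant edge, so again $\ell(G)=0$ by induction. $\square$

For complete bipartite graphs there is an overlap with work on restricted Boltzmann machines. Summing the $f_i$ over one side gives a change of the potential that alters neither side's marginal to first order. Montúfar and Morton [11] proved the dimension formula for these machines conjectured in [1]. For $r=1$ it yields $d(K_{m,n})=0$ whenever $mn+m+n\le2^n-1$. We have not used this result.

## 3 Explicit Conditions on the Interactions

Theorem 1 does not say which networks form the excluded null set. That set is not empty. For a product distribution the $m_\alpha$ are constant, and Lemma 1 gives $d(\mu)=r^2E$. Künsch's dynamics [9] shows that the homogeneous Ising model without field on the square lattice also has positive defect. We now give two explicit sufficient conditions for defect zero.

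Assume that all $T_{ij}$ are invertible. For two states this says that no coupling vanishes. For a connectivity matrix $J$ in the sense of [6], it says that $J_{ij}+J_{ji}\ne0$ on every edge.

For a vertex $i$, the products

$$\Phi_\tau=\prod_{j\in N_i}T_{ij}(\tau_j,\omega_j),\qquad\tau\in\{0,\dots,r\}^{N_i},$$

then form a basis of the functions of the states in $N_i$. Multiplying $\Phi_{(s,\dots,s)}$ by a function of the states in $U$ gives a combination of those $\Phi_\tau$ with $\tau_j=s$ outside $U$.

**Theorem 2** *Let $G$ be connected, with no cycle of length three or four. Let $\mu$ be any Markov network on $G$ whose matrices $T_{ij}$ are all invertible. Then $d(\mu)>0$ iff $G$ is a path or a cycle.*

PROOF: Paths and cycles were treated in Section 2.1. So let $G$ have a vertex of degree at least three, and let $(f_i)\in D(\mu)$. With $z_{(i,0)}=1$, the condition $f_i\in W_i$ reads

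$$\sum_{s=0}^r z_{(i,s)}\,f_i(s,\cdot)\,\Phi_{(s,\dots,s)}=0.\tag{9}$$

We draw two consequences. The first is an infinitesimal form of the uniqueness of three-way decompositions [8].

(a) *If $i$ has degree at least three, then $f_i=0$.* Each $\bar N_k$ with $k\ne i$ meets $N_i$ in at most one vertex. Since $f_i=-\sum_{k\ne i}f_k$, the function $f_i(s,\cdot)$ is a sum of functions of single neighbors. The $s$-th term of (9) thus involves only those $\tau$ with at most one entry different from $s$. These sets of $\tau$ are disjoint for different $s$, so every term vanishes.

(b) *If $f_i$ does not depend on the state of some neighbor $j$, then $f_i=0$.* This follows from (9), because the rows $T_{ij}(s,\cdot)$ are independent.

Suppose that $\{i:f_i\ne0\}$ is nonempty, and let $K$ be a connected component of it. The sum $\sum_{i\in K}f_i$ equals minus the sum over the other components, so it does not depend on the states in $K$. Its conditional mean given the states outside $K$ is zero. Hence it vanishes.

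By (a), all vertices of $K$ have degree at most two, so some $v\notin K$ is adjacent to $K$. By (b), $v$ has at least two neighbors in $K$. Thus $K$ is a path $1,\dots,n$ with both ends adjacent to $v$, and $n\ge4$.

Only $f_1$ and $f_n$ involve $\omega_v$. Write $f_1^s,f_n^s$ for their values at $\omega_v=s$. Then $f_1^s-f_1^t=f_n^t-f_n^s$. The two sides depend on disjoint variables, so they equal a constant $\lambda$, and

$$f_1^s+f_2+\dots+f_{n-1}+f_n^t=\lambda.$$

Consider the Gibbs distribution on the path $K$ with the factors of $\mu$, and with boundary states $s$ and $t$ at its two ends. Every term on the left has mean zero under it, so $\lambda=0$. Hence $f_1$ does not depend on $\omega_v$, and (b) gives $f_1=0$, a contradiction. $\square$

The same basis shows that Künsch's example has no analogue in a nonzero field.

**Proposition 2** *Let $G$ be the square lattice on a torus with both sides at least five. Let*

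$$\mu\propto\exp\Big(\sum_i h_i\sigma_i+\sum_{\text{edges }ij}J_{ij}\sigma_i\sigma_j\Big),\qquad\sigma_i=\pm1,$$

*with all $J_{ij}\ne0$. If $(f_k)\in D(\mu)$ and $h_i\ne0$, then $f_i=0$. In particular, $d(\mu)=0$ if no $h_i$ vanishes.*

PROOF: Put $L=h_i+\sum_{j\in N_i}J_{ij}\sigma_j$. Since $f_i\in W_i$, we can write $f_i=\sigma_ie^{-\sigma_iL}g$, where

$$g=\sum_{\tau\in\{\pm1\}^{N_i}}\lambda_\tau\exp\Big(\sum_{j\in N_i}\tau_jJ_{ij}\sigma_j\Big).$$

Call two neighbors of $i$ in perpendicular directions a corner. Each $\bar N_k$ with $k\ne i$ meets $N_i$ inside a corner, so $f_i(\pm1,\cdot)$ is a sum of functions of corners. Since $g=\pm e^{\pm L}f_i(\pm1,\cdot)$, we have $\lambda_\tau=0$ unless $P_\tau=\{j:\tau_j=1\}$ and its complement are both corners.

By Lemma 1, the function $f_i(1,\cdot)-f_i(-1,\cdot)=(e^L+e^{-L})g$ is affine. When $P_\tau$ is a corner, its coefficient at $\prod_{j\in P_\tau}\sigma_j$ is

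$$(\lambda_\tau e^{h_i}+\lambda_{-\tau}e^{-h_i})\prod_{j\in P_\tau}\sinh 2J_{ij}.$$

This vanishes for both $\tau$ and $-\tau$. If $h_i\ne0$, it follows that $\lambda_\tau=0$. $\square$

## 4 An Example And Conclusions

Table 1 shows the middle outcome on a cycle with two states and uniform selection probability. The network gives weight $2$ to each edge whose ends agree and weight $1$ to the others. With $\sigma_i=2\omega_i-1$ we have

$$\kappa_i/\mu_i-1=\tfrac14\sigma_i(\sigma_{i-1}-\sigma_{i+1}).$$

These functions sum to zero, so both columns have the same equilibrium. This is a directed Ising chain of the kind studied in [4].

| conditional probability | confidence numbers | local characteristics |
|---|---|---|
| $Pr(\omega_i=1\mid\omega_{i-1}=0,\ \omega_{i+1}=0)$ | 1/5 | 1/5 |
| $Pr(\omega_i=1\mid\omega_{i-1}=0,\ \omega_{i+1}=1)$ | 1/4 | 1/2 |
| $Pr(\omega_i=1\mid\omega_{i-1}=1,\ \omega_{i+1}=0)$ | 3/4 | 1/2 |
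| $Pr(\omega_i=1\mid\omega_{i-1}=1,\ \omega_{i+1}=1)$ | 4/5 | 4/5 |

Table 1: Inconsistent confidence numbers with a Markov equilibrium

By Theorem 1, every Markov network on a cycle admits such numbers. If the cycle has length at least five and we attach one pendant vertex, Theorem 2 shows that no two-state network with nonzero couplings admits them.

Both restrictions of our setting matter. If updates may read beyond the neighborhood, irreversible dynamics can be built from local cycles of configurations, as in [2].

If triangles are allowed, there are further graphs of positive defect. Suppose, for instance, that $\bar N_i=\bar N_j$ with $i\ne j$. Take any nonzero array $g(\omega_i,\omega_j)$ with vanishing row and column sums. Then

$$f_i=-f_j=\frac{g(\omega_i,\omega_j)}{Pr(\omega_i,\omega_j\mid\omega_k,\ k\ne i,j)},$$

with all other $f_k=0$, defines a nonzero element of $D(\mu)$. We leave the classification of graphs with triangles open.
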